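\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dB}{\,\hat{d}B}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Existence and nonexistence of the mixed value for open-loop games of forward-backward doubly stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
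\maketitle

\noindent{\bf Abstract}\; We ask when open-loop games of initial coupled forward-backward doubly stochastic differential equations have a value in mixed controls. The control sets are compact, the dynamics are Lipschitz, the two noise coefficients do not contain the martingale integrands $(z,Z)$, and the costs are locally Lipschitz, at most quadratic in the states and subquadratic in $(z,Z)$. No convexity or Isaacs condition is assumed. Firstly, if the players interact in the coefficient of the backward noise, uniformly over all trajectories, then an explicit cost gives a full information game without a value. In a scalar example whose payoff lies in $[-1,1]$, the lower and upper mixed values are $-1$ and $1$. Secondly, we classify the sixteen classes of games obtained by allowing or forbidding interaction in each noise coefficient and dependence on each of $z$ and $Z$. All games in a class have a value, under arbitrary partial information, exactly when the class avoids three pairs of these features. The same criterion decides the existence of approximate correlated equilibria in nonzero-sum games. Finally, in the good classes the value exists in ordinary controls if each player privately observes a component of the backward noise and the terminal cost is affine.

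\section{Introduction}

The first question about a zero-sum game is whether it has a value. Without convexity this cannot be expected in pure controls, and the classical remedy is to let the players randomize. For games of backward doubly stochastic differential equations (BDSDEs, for short) and of forward-backward ones (FBDSDEs, for short), this remedy can fail completely. We begin with an example.

Let $W$ and $B$ be independent Brownian motions on $[0,T]$. Let $\F^W_t$ be generated by $W$ up to time $t$, let $\F^B_{t,T}$ be generated by the increments of $B$ after $t$, and put $\F_t=\F^W_t\vee\F^B_{t,T}$. We write $\hat dB$ for the backward It\^o integral. Take $T=1$ and scalar noises. Two players choose $\F_t$-adapted controls $v_1,v_2$ with values in $\{-1,1\}$. The state and the payoff are
\begin{equation}\label{ex}
-dY_t=v_1(t)v_2(t)\dB_t-Z_t\,dW_t,\quad Y_1=0,\qquad
J(v_1,v_2)=\E\int_0^1v_1(t)v_2(t)Z_t\,dt .
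\end{equation}
Player 1 minimizes and Player 2 maximizes. Since $\E\int_0^1Z_t^2dt\le1$, we have $|J|\le 1$. We shall prove that
\begin{equation}\label{gap}
\sup_{\nu}\inf_{v_1}J(v_1,\nu)=-1,\qquad \inf_{\mu}\sup_{v_2}J(\mu,v_2)=1,
\end{equation}
where $\mu$ and $\nu$ run over all probability measures on the sets of controls.

The reason lies in the two-sided calculus. The adapted processes $X_t=W_t\pm(B_1-B_t)$ obey the chain rule with no second order term. A player can use the slope of a fine sawtooth function of $X_t$ as a control. If the sawtooth is fine enough relative to the opponent's control, then $Z$ may be replaced in the payoff by $\pm v_1v_2$, with the sign that this player prefers. So \eqref{ex} behaves like the game in which whoever names the larger number wins (see Wald \cite{Wald}, and Sion and Wolfe \cite{SW}, for classical games without a value). We want to know which games of FBDSDEs allow such behaviour.

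BDSDEs were introduced by Pardoux and Peng \cite{PP}, and FBDSDEs by Peng and Shi \cite{PS}. Han, Peng and Wu \cite{HPW}, Zhang and Shi \cite{ZS} and Song and Wang \cite{SoW} proved maximum principles for controlled doubly stochastic systems. Hui and Xiao \cite{HX} formulated games of initial coupled FBDSDEs under partial information. They gave necessary conditions for an equilibrium point or a saddle point, provided that one exists. They also obtained the identity $\sup\inf J=\inf\sup J$ from a given candidate pair, under convexity and concavity assumptions \cite[Theorem 3.5]{HX}.

For systems without a backward integral, the value has been studied mainly for strategies that react to the state or to the opponent. Under Isaacs' condition, see Fleming and Souganidis \cite{FS}, Buckdahn and Li \cite{BL} and Possama\"{\i}, Touzi and Zhang \cite{PTZ}. Cardaliaguet and Rainer \cite{CR} treated asymmetric information on the payoff. The closest work to our existence theorem is that of Buckdahn, Li and Quincampoix \cite{BLQ}. They removed Isaacs' condition by randomizing nonanticipative strategies with delay along partitions whose mesh tends to zero. Their method is dynamic programming, which is not available for the information structures considered here.

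Our existence proof uses the double limit criterion of Grothendieck \cite{Gr}, whose connection with the minimax theorem is known (see Young \cite{Yo}). For pointwise functions of two variables, the double limit property is essentially the stability of $L^p$ spaces found by Krivine and Maurey \cite{KM}. The difficulty is to carry it through two martingale representations and two stochastic integrals, and \eqref{gap} shows that this cannot always be done. We borrow three tools: the count of four-cycles from the theory of quasi-random graphs \cite{CGW}, the use of the Hilbert matrix to detect triangular truncation \cite{KP}, and the $\sqrt p$ bound for matrix-valued noise \cite{LP}. For nonzero-sum games we adapt the argument of Hart and Schmeidler \cite{HS} and the tree construction of Dagan et al.\ \cite{DDFG} and of Peng and Rubinstein \cite{PR}.

None of these works decides whether nonconvex doubly stochastic games have a value. In Section 2 we formulate the problems and state the classification. In Section 3 we prove the nonexistence theorem under full information, and then the existence theorems. In Section 4 we work out a partial information example, which supplies the last case of the classification. Section 5 contains concluding remarks.

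\section{Formulation of the problem}

We work on the canonical space $\Omega$ of the independent multidimensional Brownian motions $W$ and $B$, and all $\sigma$-fields are completed. Besides $\F_t$, we use
$$\G_t=\F^W_t\vee\F^B_{0,T},\qquad \HH_t=\F^W_T\vee\F^B_{t,T},\qquad \F_{s,t}=\F^W_s\vee\F^B_{t,T}\quad(s\le t).$$
Player $k$ $(k=1,2)$ has a compact metric control set $U_k$ and an arbitrary family of $\sigma$-fields $\mathcal E^k_t\subseteq\F_t$. The set $\U_k$ of admissible controls consists of the measurable $U_k$-valued processes $v_k$ such that $v_k(t)$ is $\mathcal E^k_t$-measurable for a.e.\ $t$. The information is {\it common} if $\mathcal E^1_t=\mathcal E^2_t$, and {\it full} if both equal $\F_t$.

For $v=(v_1,v_2)\in\U_1\times\U_2$, consider the FBDSDE
\begin{equation}\label{sys}
\left\{\begin{aligned}
-dY_t&=g(t,Y_t,Z_t,v(t))\,dt+\bar g(t,Y_t,v(t))\dB_t-Z_t\,dW_t,\\
dy_t&=f(t,y_t,z_t,Y_t,Z_t,v(t))\,dt+\bar f(t,y_t,Y_t,v(t))\,dW_t-z_t\dB_t,\\
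Y_T&=\xi,\qquad y_0=\phi(Y_0),
\end{aligned}\right.
\end{equation}
in arbitrary finite dimensions, and the performance criterion
\begin{equation}\label{cost}
J(v_1,v_2)=\E\Big[\int_0^Tl(t,y_t,z_t,Y_t,Z_t,v(t))\,dt+\varphi(Y_0)+\gamma(y_T)\Big].
\end{equation}
All coefficients are deterministic, Borel in $t$ and continuous in the other variables. We write $x=(y,z,Y,Z)$. The following assumptions are in force throughout.

\medskip
\noindent Assumption (H1): $\xi\in L^2(\F_T)$. The maps $f,\bar f,g,\bar g,\phi$ are Lipschitz in $x$ and bounded at $x=0$, uniformly in $(t,v)$.

\medskip
\noindent Assumption (H2): $|l(t,x,v)-l(t,x',v)|\le C(1+|x|+|x'|)|x-x'|$, and likewise for $\varphi$ and $\gamma$. For each $\eps>0$ there is $C_\eps$ such that
$$|l(t,x,v)|\le\eps(|z|^2+|Z|^2)+C_\eps(1+|y|^2+|Y|^2).$$

We use two facts from \cite[Section 1]{PP}. First, the contraction argument there, applied to the backward equation and then in reversed time to the forward one, gives a unique $\F_t$-adapted solution of \eqref{sys} with
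$$\|x\|^2=\E\Big[\sup_t(|y_t|^2+|Y_t|^2)+\int_0^T(|z_t|^2+|Z_t|^2)\,dt\Big]<\infty .$$
In this norm the solution is bounded, is Lipschitz in $\xi\in L^2$, and is the limit of the Picard iterates, all uniformly in the controls. It is also continuous in the controls for convergence in measure. Hence $J$ is bounded and continuous.

Second, let $X$ be an {\it It\^o process}. By this we mean that $dX=b\,dt+c\,dW+c'\dB$, where $X,b,c,c'$ are $\F_t$-adapted and square integrable. Then, for $\Phi\in C^2$,
\begin{equation}\label{ito}
d\Phi(X_t)=\Phi'(X_t)\,dX_t+\tfrac12\operatorname{tr}\big[\Phi''(X_t)(c_tc_t^*-c_t'c_t'^*)\big]dt .
\end{equation}
We also note the elementary estimates
\begin{equation}\label{incr}
\E|X_t-X_s|^2\le C\,\E\int_s^t(|b|^2+|c|^2+|c'|^2)\,dr,
\end{equation}
\begin{equation}\label{term}
\lim_{t\uparrow T}\ \sup_{v}\E|Y_t-\xi|^2=0 .
\end{equation}
The latter follows from $Y_t=\E[\xi+\int_t^Tg\,dr+\int_t^T\bar g\dB\,|\,\G_t]$.

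A {\it mixed control} of Player $k$ is a Borel probability measure on $\U_k$. It is {\it finite} if it has finite support. The players draw their controls independently of each other and of the noise, so payoffs extend to mixed controls by integration.

\medskip
{\it Problem (ZSG):} Player 1 minimizes $J$ and Player 2 maximizes it. Put
$$V^-=\sup_\nu\inf_{v_1}J(v_1,\nu)\ \le\ V^+=\inf_\mu\sup_{v_2}J(\mu,v_2).$$
Decide whether the game {\it has a value}, that is, whether $V^-=V^+$.

\medskip
{\it Problem (NZSG):} Player $k$ maximizes a criterion $J_k$ of the form \eqref{cost}. Find a {\it correlated $\eps$-equilibrium}. This is a finitely supported probability $\pi$ on $\U_1\times\U_2$ such that
$$\int\big[J_1(\psi(v_1),v_2)-J_1(v_1,v_2)\big]\,d\pi\le\eps$$
for every map $\psi:\U_1\to\U_1$, and such that the corresponding inequality holds for Player 2.

\medskip
A noise coefficient is {\it separated} if, for a.e.\ $t$, it is the sum of a term free of $v_2$ and a term free of $v_1$. By freezing one control at a time, both terms can be chosen to satisfy (H1). A game may have any of four {\it features}:
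\begin{center}
\begin{tabular}{ll}
$\mathsf F$: $\bar f$ is not separated; & $\mathsf z$: $f$ or a running cost depends on $z$;\\
$\mathsf G$: $\bar g$ is not separated; & $\mathsf Z$: $f$, $g$ or a running cost depends on $Z$.
\end{tabular}
\end{center}
For a set $\Sigma$ of features, the {\it class} $\Sigma$ consists of all games satisfying (H1) and (H2) whose features lie in $\Sigma$. The horizon, dimensions, control sets and information are arbitrary. The players may always interact in the drifts and in the costs.

\begin{theorem}[Classification]\label{main}
The following statements are equivalent.

(a) $\Sigma$ contains none of the pairs $\{\mathsf G,\mathsf Z\}$, $\{\mathsf F,\mathsf z\}$, $\{\mathsf F,\mathsf G\}$.

(b) Every zero-sum game of class $\Sigma$ has a value.

(c) Every nonzero-sum game of class $\Sigma$ has a correlated $\eps$-equilibrium for each $\eps>0$.

\noindent The equivalence remains true if (b) and (c) are restricted to common information. If $\Sigma$ contains one of the first two pairs, then (b) and (c) already fail under full information.
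\end{theorem}

The proof is completed at the end of Section 4.

\section{Differential games of FBDSDEs}

\subsection{Games without a value}

Fix an entry $G$ of the matrix $\bar g$. After relabelling coordinates, we may take $G=\bar g^{11}$. Fix distinct points $a_+,a_-\in U_1$ and distinct points $b_+,b_-\in U_2$. We measure the interaction of the players by
$$\alpha(t,Y)=\tfrac14\big[G(t,Y,a_+,b_+)-G(t,Y,a_+,b_-)-G(t,Y,a_-,b_+)+G(t,Y,a_-,b_-)\big].$$
Let $\chi$ be the truncation of $\alpha$ to $[-1,1]$, so that $\chi\alpha=\min(\alpha^2,|\alpha|)$. Choose continuous functions $\sigma_k$ on $U_k$ with $\sigma_1(a_\pm)=\sigma_2(b_\pm)=\pm1$, and put
\begin{align*}
p(t,Y,v_1)&=\tfrac12\sigma_1(v_1)\big[G(t,Y,v_1,b_+)-G(t,Y,v_1,b_-)\big],\\
q(t,Y,v_2)&=\tfrac12\sigma_2(v_2)\big[G(t,Y,a_+,v_2)-G(t,Y,a_-,v_2)\big].
\end{align*}
The mean of $p$ over $a_\pm$ and the mean of $q$ over $b_\pm$ both equal $\alpha$.

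\begin{theorem}[Nonexistence under full information]\label{neg}
Let (H1) hold, let the information be full, and suppose that
$$\kappa=\inf_{v\in\U_1\times\U_2}\E\int_0^T(\chi\alpha)(t,Y^v_t)\,dt>0 .$$
Take $\varphi=\gamma=0$ and
$$l=\chi(t,Y)\big[\sigma_1(v_1)\sigma_2(v_2)Z^{11}+q(t,Y,v_2)-p(t,Y,v_1)\big].$$
Then (H2) holds, and $V^-\le-\kappa<\kappa\le V^+$.
\end{theorem}

\pf Assumption (H2) holds because $\chi$ is bounded and Lipschitz in $Y$, and the bracket is Lipschitz in $(Y,Z)$ and bounded at the origin.

{\it Step 1. Oscillating controls.} Fix a sign $e=\pm1$ and put
$$X_t=W^1_t+e(B^1_T-B^1_t),\qquad \psi_N(x)=\operatorname{dist}(x,\tfrac2N\mathbb Z),\qquad h_N(t)=\psi_N'(X_t).$$
Then $0\le\psi_N\le1/N$, and $h_N$ is adapted with values $\pm1$. The second order term in \eqref{ito} vanishes for $X$. Since each $X_t$ has a density, mollification of $\psi_N$ gives
$$d\psi_N(X_t)=h_N(t)\,dW^1_t-e\,h_N(t)\dB^1_t .$$
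Let $(Y,Z)$ be the solution for any pair of controls, and evaluate $G$ along it. By \eqref{ito},
$$d\big(\psi_N(X)Y^1\big)=\psi_N(X)\,dY^1+Y^1d\psi_N(X)+h_N(Z^{11}-eG)\,dt .$$
Integrate over $[s,t]$ and condition on $\F_{s,t}$. This $\sigma$-field is contained in both $\G_s$ and $\HH_t$, so all the stochastic integrals disappear. Every remaining term except the last contains the factor $\psi_N$. Therefore, uniformly in the controls,
\begin{equation}\label{o1}
\E\Big|\E\Big[\int_s^th_N(Z^{11}-eG)\,dr\,\Big|\,\F_{s,t}\Big]\Big|\le\frac CN .
\end{equation}
For $r\in[s,t]$, the conditional law of $X_r$ given $\F_{s,t}$ is Gaussian with variance $t-s$. Integration by parts gives
\begin{equation}\label{o2}
\big|\E[h_N(r)\,|\,\F_{s,t}]\big|\le\frac1{N\sqrt{t-s}} .
\end{equation}

{\it Step 2. Test processes.} Put $t_k=kT/M$. Let $\Pi_M$ be the conditional expectation on $[0,T]\times\Omega$ onto the processes that, on each $[t_k,t_{k+1})$, are constant in time and $\F_{t_k,t_{k+1}}$-measurable. Call an $L^1$-bounded sequence of processes $\eta^N$ {\it regular} if $\sup_N\|\eta^N-\Pi_M\eta^N\|_{L^1}\to0$ as $M\to\infty$. Regularity is preserved by sums, by Lipschitz functions, by products of uniformly bounded sequences, and by $L^1$ limits that are uniform in $N$.

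Let $Y^N,Z^N,G^N$ correspond to an arbitrary sequence of control pairs. For regular $\eta^N$ we have
\begin{equation}\label{o3}
\E\int_0^T\eta^Nh_N\,dt\to0,\qquad \E\int_0^T\eta^Nh_N(Z^{N,11}-eG^N)\,dt\to0,
\end{equation}
where the second limit requires $\eta^N$ to be uniformly bounded. Indeed, \eqref{o2} and \eqref{o1} give these limits with $\Pi_M\eta^N$ in place of $\eta^N$. The error is uniformly small for large $M$, because $|h_N|=1$ and $Z^N,G^N$ are bounded in $L^2$.

A fixed bounded adapted process is regular. In fact $(\Pi_M\eta)_t\to\E[\eta_t|\F_t]$ in $L^2(dt\times dP)$ for every square integrable $\eta$. It suffices to check this on products of a function of $t$, a function of $W$ and a function of $B$, where it follows from the continuity of Brownian martingales.

The sequence $Y^N$ is regular too. The variable $\E[Y^N_{t_k}|\HH_{t_{k+1}}]$ is $\F_{t_k,t_{k+1}}$-measurable, and its $L^2$ distance from $Y^N_{t_k}$ is at most $\|Y^N_{t_{k+1}}-Y^N_{t_k}\|_{L^2}$. Hence \eqref{incr} gives $\|Y^N-\Pi_MY^N\|^2_{L^2}\le C/M$.

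Now let $F(t,\omega,Y)$ be adapted and continuous in $Y$, with $|F|\le C(1+|Y|)$. Using a partition of unity, we can approximate $F(t,Y^N_t)$ in $L^1$, uniformly in $N$, by finite sums $\sum_rF(t,Y_r)\theta_r(Y^N_t)$. Here the $Y_r$ are fixed points and the $\theta_r$ are bounded Lipschitz functions. So $F(t,Y^N_t)$ is regular.

{\it Step 3. Replies.} Fix $u\in\U_1$ and take $e=1$. Let $v_2^N(t)=b_\pm$ according as $h_N(t)=\pm1$. Along the pair $(u,v_2^N)$ we have $\sigma_2(v_2^N)=h_N$ and
$$\sigma_1(u)h_NG^N=p(t,Y^N,u)+h_NF_1(t,Y^N),\qquad q(t,Y^N,v_2^N)=\alpha(t,Y^N)+h_NF_2(t,Y^N),$$
where $F_1$ and $F_2$ are as in Step 2. The second limit in \eqref{o3} lets us replace $Z^{N,11}$ by $G^N$ in the payoff. The terms containing $p$ then cancel, and the first limit removes the terms containing $F_1$ and $F_2$. Thus
$$J(u,v_2^N)=\E\int_0^T(\chi\alpha)(t,Y^N_t)\,dt+o(1)\ge\kappa+o(1).$$
The controls $v_2^N$ do not depend on $u$, and $J$ is bounded. By Fatou's lemma, $\liminf_NJ(\mu,v_2^N)\ge\kappa$ for every mixed control $\mu$. Hence $V^+\ge\kappa$.

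Next fix $u\in\U_2$, take $e=-1$, and let $v_1^N(t)=a_\pm$ according as $h_N(t)=\pm1$. Now $Z^{N,11}$ is replaced by $-G^N$, the terms containing $q$ cancel, and $p$ averages to $\alpha$. So $J(v_1^N,u)\le-\kappa+o(1)$, and $V^-\le-\kappa$.\eop

\begin{remark}\label{r1}\rm
We have $\kappa>0$ if $\alpha$ does not depend on $Y$ and is not a.e.\ zero. By \eqref{term}, we also have $\kappa>0$ if $\alpha$ is continuous and $P(\alpha(T,\xi)\ne0)>0$. Neither condition restricts the drift.
\end{remark}

\begin{remark}\label{r2}\rm
For $T=1$, $\bar g=v_1v_2$ and $\sigma_k(v_k)=v_k$, we get $\kappa=1$ and $l=v_1v_2Z+v_2^2-v_1^2$. With $U_k=\{-1,1\}$ this proves \eqref{gap}. With $U_k=[-1,1]$ it gives an example with smooth data and convex control sets. The features are $\mathsf G$ and $\mathsf Z$.

By the It\^o isometry, the payoff in \eqref{ex} equals $\E[\int_0^1v_1v_2\,dW\int_0^1v_1v_2\dB]$. So does the payoff $\E\int_0^1v_1v_2z\,dt$ for the forward equation $dy=v_1v_2\,dW-z\dB$, $y_0=0$. Hence this full information game, whose features are $\mathsf F$ and $\mathsf z$, has no value either.
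\end{remark}

\subsection{Interchange of limits}

Fix a free ultrafilter on $\mathbb N$. Limits over $i$ and $j$, and over their primed or subscripted copies, are taken along it. For a bounded family of numbers $x_{ij}$, put
$$L_1x=\lim_i\lim_jx_{ij},\qquad L_2x=\lim_j\lim_ix_{ij}.$$
The aim of this subsection is the following result.

\begin{theorem}[Double limit property]\label{dl}
Let the game be of a class $\Sigma$ that satisfies (a). For all sequences $\mu_i,\nu_j$ of finite mixed controls, $L_1J(\mu_i,\nu_j)=L_2J(\mu_i,\nu_j)$.
\end{theorem}

An {\it array} on a probability space $S$ is a family $X=(X_{ij})$ of measurable functions on $S$. Vector-valued and complex arrays are treated componentwise. We give $[0,T]$ its normalized Lebesgue measure, so that processes are functions on a probability space. An array is {\it elementary} if it is a finite sum of arrays $a_ib_j$, with $(a_i)$ and $(b_j)$ uniformly bounded. Taking weak limits of $a_i$ and $b_j$ in $L^2$, we see that
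\begin{equation}\label{el}
L_1\textstyle\int A=L_2\int A\qquad\hbox{for every elementary }A .
\end{equation}
Closures of sets of arrays refer to the pseudodistance $(L_1+L_2)\int\min(|X_{ij}-X'_{ij}|,1)$. Let $\C$ be the closure of the elementary arrays. It is preserved by composition with measure preserving maps. By truncation, it contains every $L^1$-bounded array that depends on only one index.

\begin{lemma}\label{alg}
Let $\K$ be the closure of an algebra $\mathcal A$ of uniformly bounded arrays that contains the elementary ones, and let $X\in\K$.

(i) Let $u_i,v_j$ be measurable maps into $U_1,U_2$. If $F(s,x,v_1,v_2)$ is measurable in $s\in S$ and continuous in the other variables, then $F(\cdot,X_{ij},u_i,v_j)\in\K$.

(ii) If $r\ge1$ and the functions $|X_{ij}|^r$ are uniformly integrable, then $(L_1+L_2)\int|X-A|^r$ can be made arbitrarily small with $A\in\mathcal A$.
\end{lemma}

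\pf (i) Since $X$ is close to a bounded array, for large $R$ we have $|X|\le R-1$ outside sets of small limiting measure. Put $K=\{|x|\le R\}\times U_1\times U_2$. The space $C(K)$ is separable. By the Stone--Weierstrass theorem, for $s$ outside a set of small measure, $F$ is uniformly close on $K$ to a finite sum $F'$ of terms $1_D(s)P(x)\theta_1(v_1)\theta_2(v_2)$. Here $P$ is a polynomial and $\theta_1,\theta_2$ are continuous. If $A\in\mathcal A$ is close enough to $X$, then $F'(\cdot,A,u,v)\in\mathcal A$ is close to $F(\cdot,X,u,v)$.

(ii) Let $X^R$ be the truncation of $X$ to $[-R,R]$. For large $R$ it is uniformly close to $X$ in $L^r$. If $A\in\mathcal A$ is close enough to $X$, then $(L_1+L_2)\int|X^R-A^R|^r$ is small. Finally, $A^R$ is a uniform limit of polynomials in $A$.\eop

From now on $\Omega$ may be multiplied by a probability space of parameters, whose $\sigma$-field is adjoined to every $\F_t$, $\G_t$ and $\HH_t$. A square integrable variable $X$ has two martingale representations,
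$$X=\E[X|\G_0]+\int_0^T(R^WX)_t\,dW_t=\E[X|\HH_T]+\int_0^T(R^BX)_t\dB_t .$$
We consider the following {\it basic operations}:
\begin{itemize}
\item integration over a parameter or over time;
\item the maps from $X$ to $\E[X|\G_0]$, to $\E[X|\HH_T]$, and to the processes $\E[X|\G_t]$ and $\E[X|\HH_t]$;
\item the maps $R^W$ and $R^B$.
\end{itemize}
The first item covers indefinite time integrals, because $\int_0^tX_s\,ds=\int_0^T1_{s<t}X_s\,ds$. Each operation is bounded from $L^2$ to $L^2$. Each is also bounded from $L^{3/2}$ to $L^1$, by the inequalities of Jensen, Doob and Burkholder--Davis--Gundy. By Lemma \ref{alg}(ii), it is therefore enough to test an operation on $\mathcal A$ in order to know that it maps $L^2$-bounded arrays of $\K$ into a closed class.

\begin{lemma}\label{key}
Every basic operation maps $L^2$-bounded arrays of $\C$ into $\C$.
\end{lemma}

\pf Let $\T$ be a scalar component of a basic operation. Let its adjoint $\T^*$ act entrywise on square matrices of functions, and let $\|H\|_p=(\operatorname{tr}(HH^*)^{p/2})^{1/p}$ be the Schatten norm.

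{\it Step 1. A matrix inequality.} For bounded $H$ and even $p$, we claim that
\begin{equation}\label{sch}
\Big(\int\|\T^*H\|_p^p\Big)^{1/p}\le C\sqrt p\,\Big(\int\|H\|_p^p\Big)^{1/p},
\end{equation}
where $C$ depends neither on $p$ nor on the size of $H$. For integrations and conditional expectations this is Jensen's inequality. For a component of $R^W$, the adjoint is a constant times $\int_0^T\E[H_t|\G_t]\,dW^k_t$. By Jensen's inequality we may assume that $H$ is $\G_t$-adapted. Passing to the matrix $\left(\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right)$, we may assume that it is symmetric. Put $Q_t=\int_0^tH\,dW^k$ and $w(t)=\E\operatorname{tr}Q_t^p$. It\^o's formula and H\"older's inequality give
$$w'=\frac p2\sum_{r=0}^{p-2}\E\operatorname{tr}(Q^rHQ^{p-2-r}H)\le\frac{p(p-1)}2\,w^{1-2/p}\big(\E\|H_t\|_p^p\big)^{2/p}.$$
Hence $w(T)^{2/p}\le(p-1)\int_0^T(\E\|H_t\|_p^p)^{2/p}dt$, and \eqref{sch} follows. The case of $R^B$ is the same in reversed time.

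It remains to show that $X_{ij}=\T(a_ib_j)$ belongs to $\C$ when $|a_i|,|b_j|\le1$. This array is bounded in $L^2$. For indices $i_1,\dots,i_N$, $j_1,\dots,j_N$ and a bounded $N\times N$ matrix $H$, inequality \eqref{sch} yields
\begin{equation}\label{pair}
\Big|\sum_{m,n}\int X_{i_mj_n}H_{mn}\Big|=\Big|\int\sum_{m,n}a_{i_m}(\T^*H)_{mn}b_{j_n}\Big|\le CN\sqrt p\,\Big(\int\|H\|_p^p\Big)^{1/p}.
\end{equation}

{\it Step 2. Approximation for one order of the limits.} Consider the semi-inner product $[X',X'']=L_1\int X'X''$. Let $d_R$ be the corresponding distance from the truncation $X^R$ to the elementary arrays. Given $\eta>0$, choose an elementary $A$ such that $h=X^R-A$ satisfies $[h,h]\le d_R^2+\eta^2$. By truncation and polynomial approximation we can arrange that $|A|\le R+1$. Then $|h|\le M:=2R+1$. For elementary $A'$ and real $s$ we have $[h-sA',h-sA']\ge d_R^2$, and therefore
\begin{equation}\label{orth}
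|[h,A']|\le\eta\sup|A'| .
\end{equation}

Use \eqref{pair} with $p=4$ and $H_{mn}=h_{i_mj_n}$, and apply $\lim_{i_1}\cdots\lim_{i_N}\lim_{j_1}\cdots\lim_{j_N}$. The left side tends to $N^2|[X,h]|$. On the right,
$$\|H\|_4^4=\sum_{m,m',n,n'}H_{mn}H_{m'n}H_{mn'}H_{m'n'} .$$
At most $2N^3$ terms have $m=m'$ or $n=n'$. The integral of any other term tends to
$$\lim_i\lim_{i'}\lim_j\int h_{i'j}\,h_{ij}\,\bar h_{ii'},$$
where $\bar h_{ii'}$ is the weak limit of $h_{ij'}h_{i'j'}$ over $j'$. For fixed $i$, the array $(i',j)\mapsto\bar h_{ii'}h_{ij}$ is elementary and bounded by $M^3$. By \eqref{orth}, the last limit is at most $\eta M^3$. Letting $N\to\infty$, we obtain $|[X,h]|\le2C(\eta M^3)^{1/4}$.

Put $\tau(R)=L_1\int(|X|-R)^+$. Then
$$d_R^2\le[h,h]=[X,h]-[X-X^R,h]-[A,h]\le2C(\eta M^3)^{1/4}+M\tau(R)+\eta M .$$
Since $\eta$ is arbitrary, $d_R^2\le(2R+1)\tau(R)$. The function $\tau$ is nonincreasing, and $\sum_{R\in\mathbb N}\tau(R)\le\sup_{ij}\int X_{ij}^2<\infty$. Thus $R\tau(R)\to0$ and $d_R\to0$. The same argument applies with the roles of $i$ and $j$ exchanged. So for each $\eps>0$ there are elementary $A_1,A_2$ with
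\begin{equation}\label{two}
L_1\textstyle\int|X-A_1|<\eps,\qquad L_2\int|X-A_2|<\eps .
\end{equation}

{\it Step 3. The two orders agree weakly.} Let $|a_i'|,|b_j'|\le1$, and put $x_{ij}=\int X_{ij}a_i'b_j'$. Let $\Gamma_{mn}=1/(n-m)$ for $m\ne n$, and $\Gamma_{mm}=0$. Hilbert's inequality says that $\Gamma$ has operator norm at most $\pi$. So the matrix $H_{mn}=a'_{i_m}\Gamma_{mn}b'_{j_n}$ satisfies $\|H\|_p\le\pi N^{1/p}$.

Use \eqref{pair} with this $H$ and $p=2\lceil\log N\rceil$. This time apply the limits in the alternating order $\lim_{i_1}\lim_{j_1}\cdots\lim_{i_N}\lim_{j_N}$. Then $x_{i_mj_n}$ tends to $L_1x$ if $m<n$, and to $L_2x$ if $m>n$. Hence
$$|L_1x-L_2x|\sum_{k=1}^{N-1}\frac{N-k}k\le C'N\sqrt{\log N}.$$
The sum is asymptotic to $N\log N$, so $L_1x=L_2x$. By linearity, $L_1\int XA'=L_2\int XA'$ for every elementary $A'$.

{\it Step 4. Conclusion.} Let $A'$ be elementary with $|A'|\le1$. By \eqref{el}, \eqref{two} and Step 3,
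$$L_2\textstyle\int(A_1-A_2)A'=L_1\int A_1A'-L_2\int A_2A'\le2\eps .$$
Choose $A'$ to be a polynomial in $A_1-A_2$ such that $(A_1-A_2)A'$ is uniformly close to $|A_1-A_2|$. This gives $L_2\int|A_1-A_2|\le2\eps$. Hence $(L_1+L_2)\int|X-A_1|\le4\eps$, and $X\in\C$.\eop

Stochastic integrals in which the players interact require larger classes. Write $\iota=\sqrt{-1}$. Let $\mathcal A^W$ consist of the real parts of the arrays
\begin{equation}\label{gen}
A_{ij}=\int_\Theta w_{ij}(\theta)\exp\Big(\iota\int_0^Tc_{ij}(s,\theta)\,dW_s\Big)\,d\theta .
\end{equation}
Here $\Theta$ is an additional probability space, $w$ is a bounded complex array of $\C$, and $c$ is a bounded real $\G_s$-adapted array of $\C$. Both may depend on $\omega$ and on the other parameters. Membership in $\C$ refers to the product space of all the variables.

The set $\mathcal A^W$ is an algebra: sums come from disjoint unions of the spaces $\Theta$, products from their Cartesian products, and complex conjugation preserves the form \eqref{gen}. Let $\C^W\supseteq\C$ be its closure. Define $\C^B$ in the same way, with $\hat dB$ and $\HH_s$ in place of $dW$ and $\G_s$.

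\begin{lemma}\label{ext}
Every basic operation other than $R^B$ maps $L^2$-bounded arrays of $\C^W$ into $\C^W$. Every basic operation other than $R^W$ maps $L^2$-bounded arrays of $\C^B$ into $\C^B$. If $X$ is uniformly integrable and belongs to either class, then $L_1\E X=L_2\E X$.
\end{lemma}

\pf By time reversal and Lemma \ref{alg}(ii), it suffices to consider an array $A$ of the form \eqref{gen}. Integration over a parameter only adds that parameter to $\Theta$.

To compute $\E[A|\HH_t]$, replace the increments of $B$ on $[0,t]$ by those of an independent copy $B'$, and integrate over $B'$. The substitution preserves the measure and leaves $W$ unchanged. So the result again has the form \eqref{gen}, with $B'$ added to $\Theta$. This holds both when $t$ is a variable and when $t=T$.

For the remaining operations, put $e_t=\exp(\iota\int_0^tc\,dW)$. In the filtration $(\G_t)$, solve the linear backward equation
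$$-d\eta_t=\big(\iota\,c_t\cdot\zeta_t-\tfrac12|c_t|^2\eta_t\big)dt-\zeta_t\,dW_t,\qquad\eta_T=w .$$
Its Picard iterates are built from $w$ and $c$ by pointwise functions and basic operations. They belong to $\C$ by Lemmas \ref{alg} and \ref{key}. Since $c$ and $w$ are bounded, they converge in $L^2$ uniformly in $(i,j)$. So $\eta$, $\zeta$ and $\eta_0$ are $L^2$-bounded arrays of $\C$. It\^o's formula gives $d(e\eta)=e(\zeta+\iota c\eta)\,dW$, and hence
$$\E[A|\G_t]=\int_\Theta e_t\eta_t\,d\theta,\qquad (R^WA)_t=\int_\Theta e_t(\zeta_t+\iota c_t\eta_t)\,d\theta,\qquad \E[A|\G_0]=\int_\Theta\eta_0\,d\theta .$$
After truncation of $\eta$ and $\zeta$, the first two arrays have the form \eqref{gen}, with integrand $1_{s\le t}c_s$. The truncation error is uniformly small in $L^1$, so they belong to $\C^W$. The third array belongs to $\C$. By Lemma \ref{alg}(ii) and \eqref{el}, it follows that $L_1\E A=L_2\E A$.\eop

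\begin{lemma}\label{int}
Let $\K$ be one of $\C,\C^W,\C^B$. Let $X\in\K$ be an array of It\^o processes whose coefficients are bounded in $L^2$, with $\sup_{i,j,t}\E|X_{ij}(t)|^4<\infty$. Let $u_i,v_j$ be $\F_t$-adapted controls, and let $\sigma$ be a coefficient as in (H1). If $\sigma$ is separated or $\K=\C^W$, then
$$\int_0^t\sigma\big(s,X_{ij}(s),u_i(s),v_j(s)\big)\,dW_s$$
belongs to $\K$, both as a process and at $t=T$. The same holds for the integral against $\hat dB$ if $\sigma$ is separated or $\K=\C^B$.
\end{lemma}

\pf Put $t_k=kT/M$. Let $X^k$ be the time average of $X$ over $[t_{k-1},t_k]$, and let $X^0=0$. Then $X^k\in\K$ is $\G_{t_k}$-measurable. By \eqref{incr}, replacing $X$ by $X^k$ on each $[t_k,t_{k+1})$ changes the integral by $O(M^{-1/2})$ in $L^2$, uniformly in $i,j,t$.

Given $\eps>0$, choose finitely many points $x_r$ and a continuous partition of unity $(\theta_r)$ with $\sum_r\theta_r(x)|x-x_r|\le\eps+(|x|-1/\eps)^+$. By the Lipschitz property and the bound on fourth moments, the integral is then uniformly close in $L^2$ to
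$$\sum_{k,r}\theta_r(X^k)\,I^{k,r}_t,\qquad I^{k,r}_t=\int_{t_k\wedge t}^{t_{k+1}\wedge t}\sigma(s,x_r,u_i(s),v_j(s))\,dW_s .$$
It remains to show that $I^{k,r}\in\K$. If $\sigma$ is separated, then $I^{k,r}$ is the sum of two $L^2$-bounded arrays that depend on one index each, so it lies in $\C$. In general, its integrand is a bounded array of $\C$. For each component $I$, the array $\delta^{-1}\sin(\delta I)$ then lies in $\mathcal A^W$. It tends to $I$ in $L^1$ as $\delta\to0$, uniformly in $i,j,t$. So $I\in\C^W$. The backward integral is treated in reversed time.\eop

\noindent{\it Proof of Theorem \ref{dl}:} Adjoin two independent uniform parameters to $\Omega$. Realize $\mu_i$ as a control $u_i$ selected by the first parameter, and $\nu_j$ as a control $v_j$ selected by the second. Then $J(\mu_i,\nu_j)$ is the payoff of $(u_i,v_j)$ on the enlarged space. By stability and (H2), we may assume that $\xi$ is bounded.

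Start the Picard scheme from zero. Write $g^n,\bar g^n,f^n,\bar f^n$ for the coefficients evaluated at the $n$th iterate and at $(u_i,v_j)$. Define
$$\Xi^n=\xi+\int_0^Tg^n\,ds+\int_0^T\bar g^n\dB,\qquad \Upsilon^n=\phi(Y^n_0)+\int_0^Tf^n\,ds+\int_0^T\bar f^n\,dW,$$
\begin{align*}
Y^{n+1}_t&=\E[\Xi^n|\G_t]-\int_0^tg^n\,ds-\int_0^t\bar g^n\dB,& Z^{n+1}&=R^W\Xi^n,\\
y^{n+1}_t&=\E[\Upsilon^n|\HH_t]-\int_t^Tf^n\,ds-\int_t^T\bar f^n\,dW,& z^{n+1}&=R^B\Upsilon^n .
\end{align*}
The iterates converge uniformly in $(i,j)$, and by (H2) so do their payoffs. It is therefore enough to treat a fixed iterate. By induction and the inequalities of Doob and Burkholder--Davis--Gundy,
\begin{equation}\label{four}
\sup_{i,j}\E\Big[\sup_t(|y^n_t|^4+|Y^n_t|^4)+\Big(\int_0^T(|z^n_t|^2+|Z^n_t|^2)\,dt\Big)^2\Big]<\infty .
\end{equation}

Condition (a) says that $\Sigma$ is contained in one of the three sets below. In each case, Lemmas \ref{alg}--\ref{int} give the stated memberships by induction on $n$.
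\begin{itemize}
\item $\Sigma\subseteq\{\mathsf z,\mathsf Z\}$. Both noise coefficients are separated, and $Y^n,Y^n_0,Z^n,y^n,y^n_T,z^n\in\C$.
\item $\Sigma\subseteq\{\mathsf F,\mathsf Z\}$. Since $\bar g$ is separated, $Y^n,Y_0^n,Z^n\in\C$. Further, $y^n,y^n_T\in\C^W$. The excluded operation $R^B$ produces only $z^n$, which enters no coefficient and no cost.
\item $\Sigma\subseteq\{\mathsf G,\mathsf z\}$. Here $Y^n,Y^n_0\in\C^B$. Since $\bar f$ is separated, also $y^n,y^n_T,z^n\in\C^B$. The excluded operation $R^W$ produces only $Z^n$, which enters no coefficient and no cost.
\end{itemize}
By Lemma \ref{alg}(i), each of the three cost terms, evaluated at the iterate, belongs to $\C^W$ or to $\C^B$. Each is uniformly integrable by (H2) and \eqref{four}. The last assertion of Lemma \ref{ext} completes the proof.\eop

\subsection{Zero-sum case}

We include the known passage from double limits to the minimax identity.

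\begin{lemma}\label{mm}
Let $K(p,q)$ be a bounded function on a product of two sets. Suppose that $L_1K(\mu_i,\nu_j)=L_2K(\mu_i,\nu_j)$ for all sequences of finitely supported probabilities. Then $\inf_\mu\sup_qK(\mu,q)=\sup_\nu\inf_pK(p,\nu)$, where $\mu$ and $\nu$ are finitely supported.
\end{lemma}

\pf Otherwise there are $s,s'$ with $\sup\inf<s<s'<\inf\sup$. The minimax theorem holds when one player has finitely many actions. So for each finite set of points $p$ there is $\nu$ with $K(p,\nu)>s'$ on that set. Likewise, for each finite set of points $q$ there is $\mu$ with $K(\mu,q)<s$ on that set. Start with any $\mu_1$. Choose $\nu_j$ against the supports of $\mu_1,\dots,\mu_j$, and $\mu_{j+1}$ against the supports of $\nu_1,\dots,\nu_j$. Then $L_1K\ge s'>s\ge L_2K$, a contradiction.\eop

Theorem \ref{dl} and Lemma \ref{mm} give the existence theorem.

\begin{theorem}[Existence of the value]\label{val}
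Let (H1) and (H2) hold, and let the features of the game lie in one of the sets $\{\mathsf z,\mathsf Z\}$, $\{\mathsf F,\mathsf Z\}$, $\{\mathsf G,\mathsf z\}$. Then Problem (ZSG) has a value for arbitrary $\mathcal E^1_t,\mathcal E^2_t\subseteq\F_t$. For each $\eps>0$, both players have finite $\eps$-optimal mixed controls.
\end{theorem}

\begin{remark}\rm
If $\bar g=0$ and $\mathcal E^k_t\subseteq\F^W_t$, then $z=0$ and Theorem \ref{val} applies. So under (H1) and (H2), the loss of the value requires the second noise.
\end{remark}

Theorems \ref{neg} and \ref{val} also give a criterion for an individual equation.

\begin{corollary}[Criterion for a given BDSDE]
Let (H1) hold with $f=\bar f=\phi=0$, and let the information be full. Suppose that
$$\bar g=\bar g^0(t,v_1,v_2)+\bar g^1(t,Y,v_1)+\bar g^2(t,Y,v_2).$$
Then the game has a value for every cost satisfying (H2) if and only if $\bar g$ is separated.
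\end{corollary}

\pf If $\bar g$ is separated, apply Theorem \ref{val}. Conversely, suppose that every cost gives a value. The functions $\alpha$ do not depend on $Y$, so by Theorem \ref{neg} and Remark \ref{r1} each of them vanishes a.e. Let $a_\pm,b_\pm$ run over countable dense sets, and fix $(a,b)\in U_1\times U_2$. By continuity, for a.e.\ $t$ we obtain $\bar g(v_1,v_2)=\bar g(v_1,b)+\bar g(a,v_2)-\bar g(a,b)$ for all $Y,v_1,v_2$.\eop

The backward noise is often interpreted as inside information. If each player has some of it, no external randomization is needed. The idea of using private signals as a lottery is classical (see Radner and Rosenthal \cite{RR}).

\begin{corollary}[Value in ordinary controls]
In addition to the assumptions of Theorem \ref{val}, let $\gamma$ be affine. Let $B=(B^0,B^1,B^2)$, where $B^1,B^2$ are scalar and $B^0$ may be absent. Suppose that
$$\mathcal E^k_t=\mathcal D^k_t\vee\F^{B^k}_{t,T},\qquad \mathcal D^k_t\subseteq\F^W_t\vee\F^{B^0}_{t,T}\qquad(k=1,2).$$
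Then
$$\sup_{v_2\in\U_2}\inf_{v_1\in\U_1}J(v_1,v_2)=\inf_{v_1\in\U_1}\sup_{v_2\in\U_2}J(v_1,v_2).$$
\end{corollary}

\pf Let $\mu=\sum_r\lambda_r\delta_{u^r}$ be a finite mixed control of Player 1, and let $\tau<T$. The increments of $B^1$ on $[\tau,T]$ generate an atomless $\sigma$-field. From them we can therefore construct a new Brownian path on $[\tau,T]$ together with an independent index $\rho$ of law $(\lambda_r)$. Let $\tilde\omega$ be $\omega$ with those increments replaced by the increments of the new path. Then $\tilde\omega$ has the law of $\omega$ and is independent of $\rho$. Put $u^\tau(t,\omega)=u^\rho(t,\tilde\omega)$ for $t\le\tau$, and let $u^\tau$ be constant afterwards. This control is admissible.

The substitution changes neither $\xi$ nor any $v_2\in\U_2$. So the trajectory of $(u^\rho,v_2)$, evaluated at $\tilde\omega$, is an adapted solution of \eqref{sys} on $[0,\tau]$ for the controls $(u^\tau,v_2)$, with its own terminal value at $\tau$. By \eqref{term}, this terminal value and $Y_\tau^{u^\tau,v_2}$ both tend to $\xi$ in $L^2$ as $\tau\uparrow T$, uniformly in $v_2$. By stability, the distance between the two trajectories on $[0,\tau]$ tends to zero uniformly.

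By (H2), the expected running cost on $[\tau,T]$ tends to zero uniformly in the controls. Since $\gamma$ is affine, $|\E\gamma(y_T)-\E\gamma(y_\tau)|\le C\sqrt{T-\tau}$ along every trajectory. Consequently
$$\sup_{v_2}|J(u^\tau,v_2)-J(\mu,v_2)|\to0 .$$
With Theorem \ref{val}, this gives $\inf_{v_1}\sup_{v_2}J\le V^+$. In the same way $\sup_{v_2}\inf_{v_1}J\ge V^-$. Since $V^-=V^+$, the result follows.\eop

\subsection{Nonzero-sum case}

\begin{theorem}[Correlated equilibria]\label{ce}
Under the assumptions of Theorem \ref{val}, Problem (NZSG) has a correlated $\eps$-equilibrium for every $\eps>0$.
\end{theorem}

\pf Let $\mathcal M$ be the set of pairs $m=(m_1,m_2)$ of finite mixed controls. We first claim that for every map $m\mapsto\hat m$ of $\mathcal M$ into itself, there is a finitely supported law on $\mathcal M$, with expectation $\mathbf E$, such that
\begin{equation}\label{reg}
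\mathbf EJ_1(m_1,\hat m_2)\ge\sup_{v_1}J_1(v_1,\mathbf E\hat m_2)-\tfrac\eps2,\qquad
\mathbf EJ_2(\hat m_1,m_2)\ge\sup_{v_2}J_2(\mathbf E\hat m_1,v_2)-\tfrac\eps2 .
\end{equation}
Consider an auxiliary game in which the minimizer picks $m\in\mathcal M$. The maximizer either picks $v_1\in\U_1$ and receives $J_1(v_1,\hat m_2)-J_1(m_1,\hat m_2)$, or picks $v_2\in\U_2$ and receives $J_2(\hat m_1,v_2)-J_2(\hat m_1,m_2)$. A finite mixture of the maximizer consists of a weight $\lambda$ and a pair $(\mu,\nu)\in\mathcal M$. The mixed payoff is
$$\lambda\big[J_1(\mu,\mathbf E\hat m_2)-\mathbf EJ_1(m_1,\hat m_2)\big]+(1-\lambda)\big[J_2(\mathbf E\hat m_1,\nu)-\mathbf EJ_2(\hat m_1,m_2)\big].$$
It has the double limit property by Theorem \ref{dl}. It vanishes when the minimizer answers with $m=(\mu,\nu)$. So Lemma \ref{mm} gives \eqref{reg}.

Fix an integer $D$. We construct a random sequence $m^1,\dots,m^D$ in $\mathcal M$, with mean $\bar m=\frac1D\sum_hm^h$, by choosing its conditional laws in the order $h=D,\dots,1$. Suppose that the later laws have been chosen for all histories. Given $m^1,\dots,m^{h-1}$, choose the law of $m^h$ by applying the claim to the map $m^h\mapsto\mathbf E[\bar m\,|\,m^1,\dots,m^h]$. The resulting sequence takes finitely many values.

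Put $\pi=\mathbf E[\bar m_1\otimes\bar m_2]$ and
$$S_h=\mathbf E\sup_{v_1}J_1\big(v_1,\mathbf E[\bar m_2\,|\,m^1,\dots,m^h]\big),\qquad 0\le h\le D .$$
By \eqref{reg}, $\mathbf EJ_1(m^h_1,\bar m_2)\ge S_{h-1}-\eps/2$. For any map $\psi:\U_1\to\U_1$, the image measure $\psi_*m^h_1$ is determined by $m^h$, so $\mathbf EJ_1(\psi_*m^h_1,\bar m_2)\le S_h$. The gain of Player 1 from $\psi$ under $\pi$ is therefore at most
$$\frac1D\sum_{h=1}^D(S_h-S_{h-1})+\frac\eps2\le\frac{2\sup|J_1|}D+\frac\eps2 .$$
The same argument applies to Player 2. Take $D$ large.\eop

\section{An example on a partial information game}

It remains to treat the pair $\{\mathsf F,\mathsf G\}$. We give a game without a value in which neither $z$ nor $Z$ enters a coefficient or a cost. The information is common, as in \cite{HX}.

\medskip
{\bf Example:} Let $T=3$, let $W$ and $B$ be scalar, and let $U_1=U_2=[-1,1]$. Put $\tilde B_t=B_{2+t}-B_2$ for $t\in[0,1]$. Both players have the information
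$$\mathcal E_t=\begin{cases}\sigma(\tilde B_s:s\le1),&0\le t<1,\\ \sigma(W_s+\tilde B_s:s\le1),&1\le t<2,\\ \sigma(W_s:s\le1),&2\le t\le3,\end{cases}$$
which is contained in $\F_t$. The states $y=(y^{(1)},y^{(2)})$ and $Y=(Y^{(1)},Y^{(2)})$ solve
$$\left\{\begin{aligned}
dy_t&=1_{[0,1)}(t)\,(v_1v_2,\ v_1)\,dW_t-z_t\dB_t,&y_0&=0,\\
-dY_t&=1_{[2,3]}(t)\,(v_1v_2,\ v_1)\dB_t-Z_t\,dW_t,&Y_3&=0 .
\end{aligned}\right.$$
The performance criterion is
$$J=\E\Big[\int_1^2\Big(y^{(1)}_tY^{(1)}_t-\frac4{\sqrt\pi}\,v_1(t)\big(y^{(2)}_t+Y^{(2)}_t\big)\Big)dt+16\Big(2-|y^{(2)}_3|^2-|Y^{(2)}_0|^2\Big)\Big].$$
We claim that
\begin{equation}\label{gap2}
V^-\le-\frac8\pi<-\frac6\pi-\frac12\le V^+ .
\end{equation}

\noindent{\bf Solution:} We proceed in three steps.

$(i)$ Compute the payoff.

For $t\in[0,1]$, put $r(t)=v_1(t)$, $r'(t)=v_1(2+t)$, $\beta(t)=v_2(t)$ and $\beta'(t)=v_2(2+t)$. Put $a=\int_1^2v_1\,dt$. Then $r,\beta$ are functions of $\tilde B$, the processes $r',\beta'$ are functions of $W|_{[0,1]}$, and $a$ is a function of $W+\tilde B$ with $|a|\le1$. Write $I(h)=\int_0^1h\,dW$ and $I'(h)=\int_0^1h\,d\tilde B$. Let $\bar r(t)=\E r(t)$ and $\bar r'(t)=\E r'(t)$, and let $\|\cdot\|$ be the norm of $L^2([0,1]\times\Omega)$.

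On $[1,2]$ we have $y=(I(r\beta),I(r))$ and $Y=(I'(r'\beta'),I'(r'))$. Moreover, $y^{(2)}_3=I(\bar r)$ and $Y^{(2)}_0=I'(\bar r')$. Hence
$$J=K(r,r')+16\big(2-\|\bar r\|^2-\|\bar r'\|^2\big),$$
$$K(r,r')=\E\big[I(r\beta)I'(r'\beta')\big]-\frac4{\sqrt\pi}\,\E\big[a\big(I(r)+I'(r')\big)\big].$$

$(ii)$ Find a reply for Player 2.

Fix $v_1$. The function $K$ is Lipschitz in each argument, with constant $1+4/\sqrt\pi<4$. We have $1-\|\bar r\|^2\ge\|r-\bar r\|^2$, and likewise for $r'$. Since $16s^2-4s\ge-\frac14$, it follows that $J\ge K(\bar r,\bar r')-\frac12$.

Put $c=\int_0^1\bar r\bar r'\,dt$. The conditional expectation of $I(\bar r)+I'(\bar r')$ given $W+\tilde B$ is $\frac12\int_0^1(\bar r+\bar r')\,d(W+\tilde B)$. It is a centred Gaussian variable with variance at most $1+c$. Therefore
$$\frac4{\sqrt\pi}\,\E\big[a\big(I(\bar r)+I'(\bar r')\big)\big]\le\frac4\pi\sqrt{2(1+c)}\le\frac2\pi(3+c).$$
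Divide $[0,1]$ into $N$ equal intervals $\Delta_k$, and denote the increments over $\Delta_k$ by $\Delta_kW$ and $\Delta_k\tilde B$. Let Player 2 use $\beta=\sgn\Delta_k\tilde B$ and $\beta'=\sgn\Delta_kW$ on $\Delta_k$. By independence, only the diagonal terms contribute, and
$$\E\big[I(\bar r\beta)I'(\bar r'\beta')\big]=\frac2\pi\sum_kN\int_{\Delta_k}\bar r\,dt\int_{\Delta_k}\bar r'\,dt\ \longrightarrow\ \frac2\pi\,c .$$
Thus $\liminf_NJ\ge-\frac6\pi-\frac12$. The replies do not depend on $v_1$, so Fatou's lemma gives the bound for $V^+$.

$(iii)$ Find a reply for Player 1.

Fix $v_2$. Let $r=r'=r_N$, where $r_N(t)=\sgn\sin(2\pi Nt)$. On $[1,2)$, let $v_1=\sgn\int_0^1r_N\,d(W+\tilde B)$. Then
$$J=\E\big[I(r_N\beta)I'(r_N\beta')\big]-\frac8\pi .$$
We show that the first term tends to zero. It is bilinear in $(\beta,\beta')$ and bounded by $\|\beta\|\,\|\beta'\|$. By density, it suffices to take $\beta=b(t)\zeta(\tilde B)$ and $\beta'=b'(t)\zeta'(W)$ with bounded factors. The term then equals
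$$\E\big[\zeta'I(r_Nb)\big]\;\E\big[\zeta I'(r_Nb')\big].$$
This tends to zero, because $r_Nb$ and $r_Nb'$ tend weakly to zero in $L^2[0,1]$. Dominated convergence gives $V^-\le-8/\pi$, and \eqref{gap2} is proved.

\medskip
\noindent{\it Proof of Theorem \ref{main}:} By Theorems \ref{val} and \ref{ce}, (a) implies (b) and (c).

Suppose that (a) fails. Remark \ref{r2} or the example above gives a zero-sum game of class $\Sigma$ without a value. Its information is common, and is full for the first two pairs. So (b) fails. Regard this game as a nonzero-sum game with $J_2=-J_1=J$. If $\pi$ is a correlated $\eps$-equilibrium with marginals $\mu$ and $\nu$, then constant maps $\psi$ give
$$\sup_{v_2}J(\mu,v_2)-\eps\le\int J\,d\pi\le\inf_{v_1}J(v_1,\nu)+\eps .$$
Hence $2\eps\ge V^+-V^->0$, and (c) fails too.\eop

\section{Conclusion}

Under (H1) and (H2), we have determined which of the sixteen classes of games of FBDSDEs always have a mixed value, and shown that the same classes always have approximate correlated equilibria. There are three obstructions. Interaction in the backward noise conflicts with dependence on $Z$, interaction in the forward noise conflicts with dependence on $z$, and the two kinds of interaction conflict with each other. The first obstruction is present in every full information system whose interaction satisfies $\kappa>0$. For the resulting games, not even approximate saddle points in mixed controls exist, so some structural assumption is necessary in any existence theory for the problems of \cite{HX}.

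Several questions are not settled here. We do not know whether a game of class $\{\mathsf F,\mathsf G\}$ can lack a value under full information. The existence theorems do not cover noise coefficients that depend on $(z,Z)$, costs of quadratic growth in $(z,Z)$, or unbounded control sets. They also do not assert the existence of exact saddle points or of Nash equilibria.

\end{document}
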